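# A Sinkhorn divergence for the TGOSPA metric via entropy regularization of track segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory generalized optimal sub-pattern assignment (TGOSPA) metric has a differentiable approximation based on entropic multimarginal transport, which has been suggested as a tool for training trackers. We ask whether this approximation can be debiased, so that the ground truth minimizes it. In general it cannot: for every exponent $p>1$ and every regularization strength, no additive correction works, even for three targets. For $p=1$, none works in dimension two or higher. For $1\le p\le2$ we then construct a regularization that can be debiased, by placing the entropy on matched track segments. The resulting divergence is symmetric, non-negative, and zero only at the ground truth. Our bounds on its error, and on the number of Sinkhorn sweeps needed for a given accuracy per target and time step, depend on the horizon only through its logarithm. We also exhibit long scenarios where it prices a track switch correctly while the multimarginal regularization does not detect the switch.

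**Index terms:** Estimation, multiple target tracking, optimal transport, optimization algorithms.

## I. Introduction

A multiple target tracking algorithm returns a set of trajectories, and it is judged by comparing this set with the true one. The TGOSPA metric [1] makes the comparison by charging for localization errors, missed and false targets, and track switches. Nevelius Wernholm, Wärnsäter and Ringh [2] wrote its linear programming (LP) version as a multimarginal optimal transport problem, which they approximated by entropy regularization. They observe that their algorithm is differentiable and suggest using it for data-driven tracking. Differentiable surrogates of other tracking scores are already used in this way [3].

A training loss should be smallest when the output is correct. Entropic transport costs lack this property, but for two marginals there is a standard repair: subtract half the cost of transporting each input to itself. Feydy et al. [4] proved that the resulting *Sinkhorn divergence* is positive definite when the Gibbs kernel is positive and universal. This was extended to unbalanced transport in [5], and non-negativity was proved for a class of Gromov–Wasserstein problems in [6]. For dynamic time warping, the success of the repair depends on the ground cost [7], [8]. None of these results covers TGOSPA. Two-marginal transport of whole trajectories forbids track switches, while transport in each time step separately makes them free.

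In this paper, we ask whether TGOSPA has a Sinkhorn divergence. We first show that the regularization in [2] does not yield one, whatever additive correction is used (Theorem 1). There are two separate obstructions, one from the entropy of paths and one from the cut-off. We then rewrite the metric as a packing problem for matched track segments and regularize that problem instead. This gives a positive definite divergence (Theorem 2) with an explicit error bound (Theorem 3) and an explicit iteration bound (Theorem 4). A bound of the last kind was left open in [2] for the algorithm given there. Finally, we separate the two regularizations on long scenarios (Theorem 5).

## II. Background

This section recalls the metric and its multimarginal regularization. Throughout, $\|\cdot\|$ is the Euclidean norm, $[T]=\{1,\dots,T\}$, $a_+=\max(a,0)$, and $0\log0=0$.

### A. TGOSPA

A trajectory is a sequence $x=(x^1,\dots,x^T)$ with entries in $\mathbb R^N\cup\{\varnothing\}$, not all equal to $\varnothing$. It is *alive* at time $t$ if $x^t\neq\varnothing$. Let $X=\{x_1,\dots,x_m\}$ be the ground truth and $Y=\{y_1,\dots,y_n\}$ the estimate. We allow repeated trajectories and count them with multiplicity.

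Fix $p\ge1$ and $c,\gamma>0$. Add to each side a dummy index $*$ whose state is always $\varnothing$. The cost $D^t_{ij}$ equals $\min(\|x_i^t-y_j^t\|,c)^p$ if both states are alive, $c^p/2$ if exactly one is, and $0$ otherwise. The LP metric $d$ of [1] is given by

$$
d(X,Y)^p=\min_W\ \sum_{t=1}^T\langle D^t,W^t\rangle+\frac{\gamma^p}{2}\sum_{t=1}^{T-1}\sum_{i,j\neq *}|W^{t+1}_{ij}-W^t_{ij}|. \tag{1}
$$

Here $W^t\ge0$, and every row and column other than $*$ sums to one. We call the entries with $i,j\ne*$ the *real block*.

### B. The Multimarginal Regularization

In [2], the row index is constant along every path of finite cost. The transport tensor is therefore a family of measures $M_i$ on paths $(j_1,\dots,j_T)$ of column indices. The mass of $M_i$ is $1$ for $i\ne*$ and $n$ for $i=*$. Writing $W^t_{ij}=M_i(j_t=j)$, the remaining constraints are $\sum_iW^t_{ij}=1$ for $j\ne*$.

A path in row $i$ has cost

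$$
C_i(j_1,\dots,j_T)=\sum_tD^t_{ij_t}+\frac{\gamma^p}2\,\mathbf 1_{i\ne*}\sum_{t:\,j_t\ne j_{t+1}}\big(\mathbf 1_{j_t\neq*}+\mathbf 1_{j_{t+1}\neq*}\big).
$$

By [2, Thm. 1] and its proof, $\langle C,M\rangle$ is at least the objective of (1) at $W$, and its minimum is $d^p$. For $\varepsilon>0$, let

$$
R(X,Y)=\min_M\ \langle C,M\rangle+\varepsilon\sum M\log M .
$$

This is the regularized value in [2], up to a constant depending only on $m,n,T,\varepsilon$. We write $L(X,Y)$ for $\langle C,M\rangle$ at the minimizer, which is the quantity reported in the experiments of [2].

A strictly positive feasible $M$ exists. Relaxing the column constraints thus gives

$$
\frac{R}{\varepsilon}=n\log n+\max_\lambda\Big[\sum_{t,j}\lambda^t_j-\sum_{i\ne*}\log Z_i(\lambda)-n\log Z_*(\lambda)\Big], \tag{2}
$$

where $\lambda^t_*=0$ and $Z_i$ is the sum over paths of the weights $\exp(-C_i/\varepsilon+\sum_t\lambda^t_{j_t})$. The optimal $M_i$ is proportional to these weights. In particular, $M_*$ is a product measure with full support, so the Hessian in (2) is negative definite. By the implicit function theorem, the solution is analytic in $(D,\varepsilon)$. Moreover, $\partial R/\partial D^t_{ij}=W^t_{ij}$.

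## III. Obstructions to Debiasing

Call a function $F(X,Y)$ *debiasable* if there is a real function $b$ such that

$$
F(X,Y)-b(Y)\ge F(X,X)-b(X)\qquad\text{for all }X,Y. \tag{3}
$$

The usual choice is $b(Y)=F(Y,Y)/2$, but we allow any $b$. Corrections depending only on $X$ do not affect (3).

**Theorem 1.** *Let $T\ge2$, and let $c,\gamma,\varepsilon>0$ be arbitrary.*

*(i) If $p>1$, then $R$ is not debiasable, even on sets of three trajectories. This remains true if $\min(\|\cdot\|,c)^p$ is replaced by $\varphi(\|\cdot\|^p)$, where $\varphi$ is bounded and smooth with $\varphi(0)=0<\varphi'(0)$.*

*(ii) If $(p,N)\ne(1,1)$, there are $X,Y$ of equal size such that*
$$R(X,Y)+R(Y,X)<R(X,X)+R(Y,Y).$$
*Hence neither $R$ nor its symmetrization is debiasable.*

Our examples contain repeated trajectories. Since the inequalities are strict, a small perturbation makes the trajectories distinct.

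### A. The Entropy of Paths

*Proof of (i).* Start with $m=n=3$ and all trajectories at the origin at all times. Let $q_t\in(0,1)$ be the probability that $j_t\ne*$ under the optimal $M_1$.

Perturb the real block of $D^1$ by a matrix $\Delta$. To first order, the real block of $W^1$ changes by $-\mathcal H\Delta/\varepsilon$, where the linear map $\mathcal H$ commutes with row permutations and with column permutations. It therefore acts as a scalar on each of four subspaces: the constant matrices, the matrices $\xi\mathbf 1^\top$, the matrices $\mathbf 1\xi^\top$ (both with $\sum_i\xi_i=0$), and the matrices with zero row and column sums. Let $\chi_r$ and $\chi_c$ be the second and third scalars. We claim that $\chi_r>\chi_c$.

First take $\Delta=\varepsilon\xi\mathbf 1^\top$. The derivative of $\lambda$ is linear in $\xi$ and invariant under permutations of $\xi$, so it vanishes. The log-weight of a path in row $i$ then changes by $-\xi_i\mathbf 1_{j_1\ne*}$. Hence the $i$th row sum of the real block changes by $-\xi_iq_1(1-q_1)$, and

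$$3\chi_r=q_1(1-q_1).$$

Next take $\Delta=\varepsilon\mathbf 1\xi^\top$ with $\|\xi\|=1$, and put $\xi_*=0$. By symmetry, the derivative of $\lambda^t$ is $z_t\xi$ for some $z\in\mathbb R^T$. Log-weights change by $\sum_t(z-e_1)_t\,\xi_{j_t}$ in the real rows and by $\sum_tz_t\xi_{j_t}$ in the dummy row. Both changes have mean zero. Define

$$A=\operatorname{diag}(1-q_t),\qquad B_{st}=3\,\mathbb E_{M_1}[\xi_{j_s}\xi_{j_t}].$$

Then $B$ is positive semidefinite and $B_{tt}=q_t$. The change in $\sum_{i,j}\xi_jW^t_{ij}$ is $(B(z-e_1))_t$ from the real rows and $(Az)_t$ from the dummy row. The column constraints force $Az=B(e_1-z)$. Consequently,

$$
3\chi_c=e_1^\top B(e_1-z)=\min_{v\in\mathbb R^T}\big[v^\top Av+(e_1-v)^\top B(e_1-v)\big].
$$

At $v=q_1e_1$, the bracket equals $q_1(1-q_1)$, and its derivative in $v_2$ is $-2(1-q_1)B_{12}$. Also,

$$B_{12}=3\big[M_1(j_1=1,j_2=1)-M_1(j_1=1,j_2=2)\big]>0,$$

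because the ratio of these two probabilities is $e^{\gamma^p/\varepsilon}$. So $q_1e_1$ is not a minimizer, which proves the claim.

Now fix a unit vector $u$. Form $X$ by moving $x_3^1$ to $hu$, with $h>0$ small. For the pair $(X,X)$, the matrix $\Delta$ is symmetric with row sums $(h^p,h^p,2h^p)$. Thus

$$W^1_{i3}-W^1_{3i}=\frac{\chi_r-\chi_c}{3\varepsilon}h^p+O(h^{2p}),\qquad i=1,2.$$

Let $X_s$ be $X$ with all states at time $1$ translated by $su$. Since $p>1$, coinciding states contribute nothing to the derivative at $s=0$, and

$$
\frac{d}{ds}R(X,X_s)\Big|_{s=0}=ph^{p-1}\sum_{i=1}^2(W^1_{i3}-W^1_{3i})>0 \tag{4}
$$

for small $h$. Hence $\eta=R(X,X)-R(X,X_s)>0$ for some $s<0$.

Suppose that (3) holds for $R$. Since $R$ is bounded on pairs of triples, $b$ is bounded on triples. But translation invariance and (3) give $b(X_{(l+1)s})\le b(X_{ls})-\eta$ for every $l\ge0$, a contradiction. For a general $\varphi$, replace $h^p$ and $ph^{p-1}$ by $\varphi(h^p)$ and its derivative in $h$. ∎

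The last step is the classical cyclic monotonicity obstruction; cf. [9].

**Remark 1.** Part (i) also holds for $L$, for all $\varepsilon$ outside a discrete subset of $(0,\infty)$. With $\zeta=1/\varepsilon$ we have $L=\partial_\zeta(\zeta R)$. The leading coefficient in (4) is then proportional to the derivative of $\zeta^2(\chi_r-\chi_c)$. This function is analytic and positive, and it tends to $0$ as $\zeta\to0$. Its derivative therefore has only isolated zeros, and either sign of the derivative suffices for the argument.

### B. The Cut-Off

*Proof of (ii).* We first show that $\omega(r)=(e^{-r^p/\varepsilon}-e^{-c^p/\varepsilon})_+$ is not a positive definite radial function on $\mathbb R^N$.

If it were, Bochner's theorem on a line would give
$$|\omega(c+h)+\omega(c-h)-2\omega(c)|\le2(\omega(0)-\omega(h))=O(h^p).$$
The left side is of exact order $h$, which rules out $p>1$. For $p=1$, restrict to a plane. Integration by parts against the Bessel function $J_0$ gives

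$$
\rho^2\int_0^c\omega(r)J_0(\rho r)\,r\,dr=c\,\omega'(c-)J_0(\rho c)-\int_0^c(r\omega')'J_0(\rho r)\,dr .
$$

The last integral is $O(1/\rho)$, since $J_0$ has a bounded primitive. The preceding term oscillates with amplitude of order $\rho^{-1/2}$. So the Fourier transform takes negative values.

It follows that there are points $z_1,\dots,z_l$ and rational probability vectors $\alpha,\beta$ with

$$(\alpha-\beta)^\top\Omega(\alpha-\beta)<0,\qquad\Omega_{ab}=\omega(\|z_a-z_b\|).$$

Indeed, take a rational negative direction, append a distant copy with opposite signs, and rescale. Choose $z_0$ at distance greater than $c$ from all these points. For rational $\tau\in(0,1)$, put
$$\mu=(1-\tau)\delta_{z_0}+\tau\alpha,\qquad \nu=(1-\tau)\delta_{z_0}+\tau\beta.$$
Let $X$ and $Y$ each have $n$ trajectories, with empirical distributions $\mu$ and $\nu$ at time $1$ and all later states at the origin. We let $n\to\infty$ through admissible values.

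In (2), we may restrict $\lambda$ to be constant on classes of identical estimates. Each class has size of order $n$. Charging $\gamma^p$ also for *staying* at a real column therefore changes each $Z_i$, $i\neq *$, by a factor $1+O(1/n)$, uniformly in such $\lambda$. After this change, the transition cost is a sum of terms involving one time step each, and (2) splits over time. Hence

$$R(X,Y)=r_n+\varepsilon n\,U(\mu,\nu)+O(1), \tag{5}$$

where $r_n$ does not depend on $\mu,\nu$, and

$$U(\mu,\nu)=\min_\pi\sum_{a,b}\pi_{ab}\log\frac{\pi_{ab}}{\bar\mu_a\bar\nu_b\kappa_{ab}} .$$

Here $\pi$ couples $\bar\mu=\mu+\delta_*$ with $\bar\nu=\nu+\delta_*$. With $\sigma=e^{-\gamma^p/(2\varepsilon)}$, the kernel is
$$\kappa_{ab}=\sigma\big(e^{-c^p/\varepsilon}+\omega(\|z_a-z_b\|)\big),\qquad \kappa_{a*}=\kappa_{*a}=e^{-c^p/(2\varepsilon)},\qquad\kappa_{**}=1.$$

For $s\in[0,1]$, define $U_s$ by multiplying $\omega$ by $s$ in the block $1\le a,b\le l$. At $s=0$ these $l$ points have identical rows and columns and can be merged. Thus $U_0$ is independent of $\alpha$ and $\beta$.

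Write the optimal coupling for $U_s$ as $\pi_{ab}=\bar\mu_a\bar\nu_b\kappa_{ab}u_av_b$, with $u_*=1$. The marginal equations bound $u$ and $v$ away from $0$ and $\infty$, uniformly in $s$ and $\tau$. As $\tau\to0$, every limit point solves the $2\times2$ scaling problem on $\{z_0,*\}$, whose solution is unique. Since $\kappa_{a0}$ and $\kappa_{a*}$ do not depend on $a\in\{1,\dots,l\}$, the marginal equations give $u_av_b\to w$ for $1\le a,b\le l$. The constant $w>0$ is independent of $a,b,s,\alpha,\beta$. Integrating
$$\partial_sU_s=-\sigma\tau^2\sum_{a,b=1}^l\alpha_a\beta_bu_av_b\Omega_{ab}$$
over $s$, for each of the four pairs of arguments, yields

$$
U(\mu,\nu)+U(\nu,\mu)-U(\mu,\mu)-U(\nu,\nu)=\sigma w\tau^2(\alpha-\beta)^\top\Omega(\alpha-\beta)+o(\tau^2).
$$

This is negative for small $\tau$, and (5) gives the asserted inequality for large $n$. Adding (3) to the same inequality with $X$ and $Y$ exchanged proves the last statement. ∎

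## IV. A Sinkhorn Divergence for the TGOSPA Metric

In this section, $1\le p\le2$. We remove the first obstruction by changing the variables that carry the entropy, and the second by softening the cut-off. We then prove positivity and accuracy, and analyze an algorithm.

### A. TGOSPA as a Packing of Segments

A *segment* is a triple $(i,j,I)$, where $i\le m$, $j\le n$, and $I=\{a,\dots,b\}\subseteq[T]$ is a non-empty interval. Let $\mathcal P$ be the set of weights $P_{ijI}\ge0$ such that every $m\times n$ matrix

$$W^t_{ij}=\sum_{I\ni t}P_{ijI} \tag{6}$$

has row and column sums at most one. The slacks define the dummy entries of $W^t$.

Put $\gamma_I=\frac{\gamma^p}{2}(\mathbf 1_{a>1}+\mathbf 1_{b<T})$. Let $G^t_{ij}=(c^p-\|x^t_i-y^t_j\|^p)_+$ if both states are alive, and $G^t_{ij}=0$ otherwise. Finally, let $\ell(X)$ be $c^p/2$ times the number of alive states in $X$.

**Proposition 1.** *The metric satisfies*
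$$d(X,Y)^p=\ell(X)+\ell(Y)+\min_{P\in\mathcal P}\sum_{i,j,I}P_{ijI}\Big(\gamma_I-\sum_{t\in I}G^t_{ij}\Big).$$

*Proof.* Eliminating the dummy entries gives
$$\sum_t\langle D^t,W^t\rangle=\ell(X)+\ell(Y)-\sum_{t,i,j} G^t_{ij}W^t_{ij}.$$
Given $P$, the difference $|W^{t+1}_{ij}-W^t_{ij}|$ is at most the weight of the segments of $(i,j)$ that end at $t$ or start at $t+1$. So the switching term in (1) is at most $\sum P_{ijI}\gamma_I$.

Conversely, given $W$, let $P_{ijI}$ be the Lebesgue measure of the set of $s>0$ for which $I$ is a maximal interval of $\{t:W^t_{ij}>s\}$. Then (6) holds and the two switching terms are equal. ∎

Define a kernel on $\mathbb R^N\cup\{\varnothing\}$ by

$$
k(u,v)=\begin{cases}1+(e^{c^p/\varepsilon}-1)\,e^{-\|u-v\|^p/\varepsilon},&u,v\in\mathbb R^N,\\ 1,&\text{otherwise.}\end{cases}
$$

The function $\varepsilon\log k$ is a softened version of $G$. A change of ground cost serves a similar purpose in [7]. We set

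$$
V(X,Y)=\ell(X)+\ell(Y)+\min_{P\in\mathcal P}\sum_{i,j,I}P_{ijI}\Big(\gamma_I-\varepsilon\sum_{t\in I}\log k(x^t_i,y^t_j)+\varepsilon\log P_{ijI}\Big), \tag{7}
$$

and define the *TGOSPA divergence* by

$$S(X,Y)=V(X,Y)-\tfrac12V(X,X)-\tfrac12V(Y,Y).$$

### B. The Lagrangian Dual and Positivity

Introduce multipliers $\varepsilon f^t_i\ge0$ and $\varepsilon g^t_j\ge0$ for the row and column constraints. Write $f_i(I)=\sum_{t\in I}f^t_i$, and likewise for $g$. Let

$$K_I(x,y)=e^{-1-\gamma_I/\varepsilon}\prod_{t\in I}k(x^t,y^t).$$

The Lagrangian of (7) is minimized at

$$P_{ijI}=K_I(x_i,y_j)\,e^{-f_i(I)-g_j(I)}. \tag{8}$$

Small positive weights are strictly feasible, so strong duality gives

$$V(X,Y)=\ell(X)+\ell(Y)-\varepsilon\min_{f,g\ge0}J_{XY}(f,g), \tag{9}$$

where

$$J_{XY}(f,g)=\sum_{i,t}f^t_i+\sum_{j,t}g^t_j+\sum_{i,j,I}K_I(x_i,y_j)e^{-f_i(I)-g_j(I)}.$$

The minimum is attained, since $J_{XY}$ is coercive on the non-negative orthant.

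**Theorem 2.** *For every $\varepsilon>0$, the divergence $S$ is symmetric and non-negative, and $S(X,Y)=0$ if and only if $X=Y$. For $p>1$, it is continuously differentiable in the alive states. For $p=1$, this holds wherever no two of the $m+n$ trajectories occupy the same point at the same time.*

*Proof.* The function $e^{-\|z\|^p/\varepsilon}$ is positive definite for $p\le2$ [10]. It is integrable, so its spectral measure has a continuous density, and it is therefore strictly positive definite. For distinct states $u_a$ and real weights $w_a$,

$$\sum_{a,b}w_aw_bk(u_a,u_b)=\Big(\sum_aw_a\Big)^2+(e^{c^p/\varepsilon}-1)\sum_{u_a,u_b\ne\varnothing}w_aw_be^{-\|u_a-u_b\|^p/\varepsilon}.$$

This is positive unless $w=0$, so $k$ is strictly positive definite too. By taking Kronecker products, each $K_I$ defines a positive semidefinite form $\langle\cdot,\cdot\rangle_I$ on finitely supported signed measures on trajectories. For $I=[T]$, the form is definite.

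As in the two-marginal argument of [4], we test the cross problem with the solutions of the two self problems. By convexity and symmetry, $J_{XX}$ and $J_{YY}$ have minimizers of the form $(f,f)$ and $(g,g)$. Put

$$\mu_I=\sum_ie^{-f_i(I)}\delta_{x_i},\qquad\nu_I=\sum_je^{-g_j(I)}\delta_{y_j}.$$

Then (9) gives

$$
\frac{S(X,Y)}{\varepsilon}\ge\tfrac12J_{XX}(f,f)+\tfrac12J_{YY}(g,g)-J_{XY}(f,g)=\frac12\sum_I\|\mu_I-\nu_I\|_I^2\ge0. \tag{10}
$$

Symmetry and $S(X,X)=0$ are immediate from the definition.

Suppose that $S(X,Y)=0$. By (10) and the Cauchy–Schwarz inequality, $\langle\delta_x,\mu_I\rangle_I=\langle\delta_x,\nu_I\rangle_I$ for all $x$ and $I$. Call this positive number $A_I(x)$. Optimality shows that $f_i$ minimizes

$$h\mapsto\sum_th^t+\sum_IA_I(x)e^{-h(I)},\qquad h\in\mathbb R_+^T,$$

for $x=x_i$, and that $g_j$ minimizes it for $x=y_j$. The intervals of length one make this function strictly convex. Hence all copies of a trajectory, whether in $X$ or in $Y$, have the same multipliers. By (10) we also have $\mu_{[T]}=\nu_{[T]}$, so every trajectory has the same multiplicity in $X$ and in $Y$.

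Finally, (7) has a compact feasible set and a unique minimizer. By Danskin's theorem, $V$ is continuously differentiable in the numbers $\log k(x_i^t,y_j^t)$, with partial derivatives $-\varepsilon W^t_{ij}$. The differentiability claims follow from the chain rule, since $k(u,u)$ is constant on $\mathbb R^N$. ∎

### C. Accuracy

An optimal plan may contain many assignments, but it contains little segment weight unless it pays for many switches. This is why the following bound has no factor $T$.

**Theorem 3.** *Let $\bar n=\max(m,n)\ge1$ and $\Lambda=1+\log(\bar nT^2)$. Suppose that*
$$\delta:=\varepsilon\max\Big(\frac{\log2}{c^p},\frac{2\Lambda}{\gamma^p}\Big)\le1.$$
*Then*
$$(1-\delta)\,d(X,Y)^p-\varepsilon\bar n\Lambda\ \le\ S(X,Y)\ \le\ d(X,Y)^p+\varepsilon\bar n\Lambda .$$

*Proof.* Replacing $G$ by $\varepsilon\log k$ changes only the cost of alive pairs. With $z=\|x_i^t-y_j^t\|^p$, that cost goes from $\min(z,c^p)$ to

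$$\varphi(z)=-\varepsilon\log\big(e^{-c^p/\varepsilon}+(1-e^{-c^p/\varepsilon})e^{-z/\varepsilon}\big).$$

The argument of the logarithm is at least $\max(e^{-c^p/\varepsilon},e^{-z/\varepsilon})$. Also, $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(c^p)\ge c^p-\varepsilon\log2$. Hence

$$(1-\delta)\min(z,c^p)\le\varphi(z)\le\min(z,c^p). \tag{11}$$

For $P\in\mathcal P$, let $\Gamma=\sum P_{ijI}\gamma_I$. The segments containing time $1$ have total weight at most $\bar n$. Every other segment has $\gamma_I\ge\gamma^p/2$. Thus $\sum P_{ijI}\le\bar n+2\Gamma/\gamma^p$.

There are at most $\bar n^2T^2$ segments, and each weight is at most one. Using $-u\log u\le\theta u+e^{-\theta}$ with $\theta=\Lambda-1$, we obtain

$$0\le-\varepsilon\sum P_{ijI}\log P_{ijI}\le\varepsilon\bar n\Lambda+\delta\Gamma. \tag{12}$$

Proposition 1, (11) and (12) now give
$$(1-\delta)d(X,Y)^p-\varepsilon\bar n\Lambda\le V(X,Y)\le d(X,Y)^p.$$
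The same estimates place $V(X,X)$ and $V(Y,Y)$ in $[-\varepsilon\bar n\Lambda,0]$, and the theorem follows. ∎

### D. Sinkhorn Iterations and Their Convergence

Let $m,n\ge1$, and write $J=J_{XY}$. Put $\sigma=e^{-\gamma^p/(2\varepsilon)}$ and $q^t_{ij}=k(x^t_i,y^t_j)e^{-f^t_i-g^t_j}$. Summing (8) separately over the left and right endpoints of $I\ni t$ gives

$$W^t_{ij}=e^{-1}\,\overrightarrow\Phi^t_{ij}\,q^t_{ij}\,\overleftarrow\Phi^t_{ij}, \tag{13}$$

where $\overrightarrow\Phi^1=\overleftarrow\Phi^T=1$ and, entrywise,

$$\overrightarrow\Phi^{t+1}=\sigma+q^t\overrightarrow\Phi^t,\qquad\overleftarrow\Phi^{t-1}=\sigma+q^t\overleftarrow\Phi^t. \tag{14}$$

The function $J$ is separable within each of the $2T$ blocks $f^t$ and $g^t$. Exact minimization over a block is the clipped Sinkhorn update (cf. [11])

$$f^t_i\leftarrow\Big(f^t_i+\log\sum_{j\le n}W^t_{ij}\Big)_+\qquad\text{or}\qquad g^t_j\leftarrow\Big(g^t_j+\log\sum_{i\le m}W^t_{ij}\Big)_+. \tag{15}$$

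For each pair $(i,j)$, the recursions (14) compose scalar affine maps. Store these compositions in balanced binary trees over $[T]$. After $O(mnT)$ preprocessing, an update at any time step then costs $O(mn\log 2T)$ operations.

**Algorithm 1.** Let $Q=(m+n)T$ and $H=2(c^p+\gamma^p)/\varepsilon+6\log Q+11$.

1. Set all entries of $f$ and $g$ to $H$.
2. Repeatedly choose one of the $2T$ blocks uniformly at random and apply (15). A *sweep* is $2T$ such updates.
3. Return $\widehat V=\ell(X)+\ell(Y)-\varepsilon J(f,g)$.

**Theorem 4.** *After $s$ sweeps, each of cost $O(mnT\log2T)$, we have $\widehat V\le V(X,Y)$ and*
$$\frac{V(X,Y)-\mathbb E\widehat V}{(m+n)T}\le\frac{12\,\varepsilon H^2}{s}.$$

*Proof.* The first inequality follows from (9). For the second, write $z=(f,g)$ and let $z^\star$ be a minimizer.

We first show that all iterates and $z^\star$ lie in $[0,H]^Q$. Initially $q^t_{ij}\le Q^{-12}$, and there are at most $Q^2$ segments, so $J\le2HQ$. This bound persists under the updates and also holds at $z^\star$. It bounds the total weight in (8).

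For $t>1$, the segments of $(i,j)$ ending at $t-1$ have total weight $e^{-1}\sigma q^{t-1}_{ij}\overrightarrow\Phi^{t-1}_{ij}$. Hence (14) gives $\overrightarrow\Phi^t_{ij}\le8HQ/\sigma$ for all $t$, and the same holds for $\overleftarrow\Phi^t_{ij}$. By (13) and $k\le e^{c^p/\varepsilon}$, every updated coordinate is at most

$$(c^p+\gamma^p)/\varepsilon+\log(64H^2Q^3)\le H,$$

where we used $2\log H\le H/2+1$. This also bounds $z^\star$, which is fixed by every update.

The rest follows the usual pattern for randomized coordinate descent [12]. Let $r_l$ be the row or column sum in (15) belonging to coordinate $l$, so that $\partial_lJ=1-r_l$. Let $\Delta_l$ be the decrease in $J$ from optimizing that coordinate. For every feasible increment $h$,

$$\Delta_l\ge-h+r_l(1-e^{-h}). \tag{16}$$

Taking $h=\log2$ gives $r_l\le2\Delta_l+2$.

Put $E=J(z)-J(z^\star)$, $\Delta=\sum_l\Delta_l$, and $\theta=E/(4H^2Q)\le1/(2H)$. The increment $h=\theta(z^\star_l-z_l)$ is feasible and satisfies $|h|\le\theta H\le\frac12$. Insert it in (16), use $e^{-h}\le1-h+h^2$, and sum over $l$. By convexity of $J$,

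$$\Delta\ge\theta E-\theta^2H^2(2\Delta+2Q)\ge\frac{\theta E}{2}-\frac\Delta2 .$$

Thus $\Delta\ge E^2/(12H^2Q)$. A random update decreases $J$ by $\Delta/(2T)$ in expectation. By Jensen's inequality, the expected gap $E_u$ after $u$ updates satisfies
$$E_{u+1}\le E_u-\frac{E_u^2}{24H^2QT}.$$
Hence $E_u\le24H^2QT/u$, and we take $u=2Ts$. ∎

**Remark 2.** Computing $S$ takes three such runs, and non-negativity can be preserved under early stopping. The equality in (10) holds for arbitrary $f$ and $g$. So if approximate self solutions $(f,f)$ and $(g,g)$ are used, and the cross problem is started from $(f,g)$, the computed divergence is non-negative after any number of updates.

## V. Comparison on Long Scenarios

Theorem 1 does not say how large the defect of $R$ is. In this section we show that $R$ can miss an entire track switch, even as $\varepsilon\to0$.

Fix an integer $\tau\ge2\gamma^p/c^p$ and four points $z_1,\dots,z_4$ at mutual distances greater than $c$. For $T>2\tau$, call the first and last $\tau$ time steps the *windows*, and the remaining steps the *gap*. Targets $x_1,x_2$ are at $z_1,z_2$ in both windows and are absent in the gap. Targets $x_3,x_4$ are at $z_3,z_4$ throughout. Let $Y$ equal $X$, except that the first two trajectories exchange positions in the last window.

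**Theorem 5.** *For every $p\geq1$, these sets satisfy $d(X,Y)^p=2\gamma^p$. Let $T\to\infty$, with $\varepsilon T\to\infty$ and $\varepsilon\log T\to0$. There are numbers $r_T$ such that, on all four pairs $(X,X)$, $(X,Y)$, $(Y,X)$ and $(Y,Y)$,*
$$R-r_T\to2\gamma^p\qquad\text{and}\qquad L\to2\gamma^p .$$
*In contrast, if $p\le2$, then $S(X,Y)\to2\gamma^p$ while $S(X,X)=S(Y,Y)=0$.*

*Proof.* Consider any of the four pairs and a column $j\in\{1,2\}$. In each window, this column has one partner of cost zero, and its other entries cost at least $c^p/2$. Let $w^-$ and $w^+$ be the largest weights given to the respective partners in the two windows. The column contributes at least

$$\gamma^p(2-w^--w^+) \tag{17}$$

to the first term of (1). For $(X,Y)$ the two partners differ, so the column also pays at least $\gamma^p(w^-+w^+-1)$ for switching. Thus $d(X,Y)^p\ge2\gamma^p$, and one exchange attains this value. The claim about $S$ now follows from Theorem 3.

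We turn to $R$. Let $a^t_j=W^t_{*j}$, including $j=*$. Subadditivity of entropy gives

$$\sum M_*\log M_*\ge\sum_{t,j}a^t_j\log a^t_j-4(T-1)\log4,$$

with equality for a product measure. Set $r_T=\varepsilon[2(T-2\tau)\log2-4(T-1)\log4]$.

For an upper bound, match all alive states correctly and leave the first two trajectories on each side unassigned in the gap. This costs $2\gamma^p$, and $a^t=(1,1,0,0,2)$ in the gap. Hence

$$R\le r_T+2\gamma^p+o(1). \tag{18}$$

For a lower bound, let $M$ be optimal. In a real row, compare $M_i$ with the measure that weights a path by $T^{-\#\text{jumps}}$. Gibbs' inequality gives

$$-\sum M_i\log M_i\le\log T\cdot\mathbb E_{M_i}[\#\text{jumps}]+\log\big(5(1+4/T)^{T-1}\big).$$

Every jump costs at least $\gamma^p/2$. So $\varepsilon$ times the entropy of the real rows is $o(1)(1+L)$.

For $t$ in the gap, put $w^t=2-a^t_1-a^t_2\ge0$ and $b^t=a^t_3+a^t_4$, so that $a^t_*=2+w^t-b^t$. Apply $a\log a\ge(1+\log s)a-s$ to the five entries, with $s=1,1,1/T,1/T,2$ respectively. This gives

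$$\sum_ja^t_j\log a^t_j\ge2\log2+w^t\log2-b^t\log(2T)-2/T .$$

We have $\frac{c^p}2\sum_tb^t\le L$, and the terms $a^t_j\log a^t_j$ in the windows sum to $O(1)$. Therefore

$$R\ge r_T+(1-o(1))L+\varepsilon\log2\sum_{t\in\text{gap}}w^t-o(1). \tag{19}$$

By (18) and (19), $L\le2\gamma^p+o(1)$ and $\sum_tw^t=O(1/\varepsilon)=o(T)$. At some time in the gap, columns $1$ and $2$ thus have weight $o(1)$ on the real rows. Each of them then pays at least $\frac{\gamma^p}2(w^-+w^+)-o(1)$ for switching. Adding (17) and using $w^\pm\le1$ gives $L\ge2\gamma^p-o(1)$. Both limits now follow from (18) and (19). ∎

Consequently, whatever additive correction is applied to $R$ or $L$, the two excess losses from confusing $X$ with $Y$ sum to $o(1)$. For $d^p$ they sum to $4\gamma^p$. By (11), the proof also applies with the softened cut-off. Softening and symmetrizing $R$ together therefore does not remove this defect.

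## VI. Conclusions

Whether a smoothed TGOSPA metric can be debiased depends on how it is regularized. The multimarginal regularization admits no additive correction for $T\ge2$, except possibly when $p=N=1$. Entropy on matched segments, combined with a soft cut-off, gives a positive definite divergence for every $1\le p\le2$ and every $\varepsilon>0$. For a fixed number of targets, it remains accurate when $\varepsilon$ is a small multiple of $1/\log T$.

We have not settled Theorem 1 for $p=N=1$, and the construction does not cover $p>2$, where $k$ is no longer positive definite. We do not claim a triangle inequality for $S^{1/p}$. All results here are analytical, and the performance of $S$ in training trackers remains to be tested.

## References

[1] Á. F. García-Fernández, A. S. Rahmathullah, and L. Svensson, "A metric on the space of finite sets of trajectories for evaluation of multi-target tracking algorithms," *IEEE Trans. Signal Process.*, vol. 68, 2020.

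[2] V. Nevelius Wernholm, A. Wärnsäter, and A. Ringh, "Fast computation of the TGOSPA metric for multiple target tracking via unbalanced optimal transport," arXiv:2503.09449, 2025.

[3] Y. Xu et al., "How to train your deep multi-object tracker," in *Proc. CVPR*, 2020.

[4] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," in *Proc. AISTATS*, 2019.

[5] T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, and G. Peyré, "Sinkhorn divergences for unbalanced optimal transport," arXiv:1910.12958, 2019.

[6] G. Houry, J. Feydy, and F.-X. Vialard, "Gromov-Wasserstein at scale, beyond squared norms," arXiv:2602.06658, 2026.

[7] M. Blondel, A. Mensch, and J.-P. Vert, "Differentiable divergences between time series," in *Proc. AISTATS*, 2021.

[8] "Better than a perfect match? When soft-DTW divergences reward distortion," arXiv:2612.28056, 2026.

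[9] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[10] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[11] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard, "Scaling algorithms for unbalanced optimal transport problems," *Math. Comp.*, vol. 87, 2018.

[12] Yu. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, 2012.
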